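# A Factor-Two Barrier for Local and Stable Size-Bounded Community Search over Random Networks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Size-bounded community search asks for a connected subgraph that contains a query vertex, has between $\ell$ and $h$ vertices, and has the largest possible minimum degree. We determine what two broad classes of algorithms can achieve for this problem on random graphs. Fix $k\ge3$ and take the graph $G(n,d/n)$, where both $d$ and $nd^{-k/(k-2)}$ exceed a large power of $\log n$. Up to polylogarithmic factors, communities of minimum degree $k$ exist from size $nd^{-k/(k-2)}$ onwards, but these algorithms find them only from size $nd^{-(k-1)/(k-2)}$ onwards. The first class consists of local algorithms that read about $h$ adjacency lists (with $\ell=1$). The second consists of noise-stable algorithms, including low-degree polynomials (with $\ell$ about $h/2$). For each class we prove a lower bound and give a matching polynomial-time algorithm. Consequently, for an explicit range of polynomial $d$ and $h$, when the optimal minimum degree is $k^*$, the best attainable in either class is exactly $\lfloor k^*/2\rfloor+1$. The lower bounds use no complexity assumption, and they do not cover all polynomial-time algorithms.

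## 1 INTRODUCTION

Community search looks for a cohesive subgraph around a user-given vertex [3, 16]. Applications often limit the number of members, which led Yao and Chang [19] to the *size-bounded community search* (SCS) problem. They proved it NP-hard and solved it by branch-reduce-and-bound, in time of order $n^h$ in the worst case. On real graphs, their exact algorithm improved the minimum degree found by the heuristic GreedyF [16] by an average factor of 2.41.

This leaves a basic question. Is exhaustive search needed to close the gap, or would a better heuristic do? NP-hardness does not answer it, because it concerns specially constructed inputs. We study the question on the random graph $G(n,d/n)$, where two sizes govern the answer for a target minimum degree $k$:

$$h_{\rm opt}=n\,d^{-k/(k-2)},\qquad h_{\rm alg}=n\,d^{-(k-1)/(k-2)}.$$

The reason for the difference is a count of edges. A finished community needs only $k/2$ edges per vertex. A community assembled in small steps must pay about $k-1$ edges per vertex, since the small piece added in one step cannot supply much of its own degree. Subgraphs with $k/2$ edges per vertex appear at size $h_{\rm opt}$, and those with $k-1$ edges per vertex appear at size $h_{\rm alg}$. We show that a stable algorithm is forced to assemble communities in small steps, even though it sees the whole graph.

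**Contributions.** Let $k\ge3$ be fixed, and let $d$ and $h_{\rm opt}$ be at least a large power of $\log n$. The following hold with high probability, with sizes given up to polylogarithmic factors.

- The smallest community of minimum degree $k$ containing the query vertex has size $h_{\rm opt}$.
- Uncovering any such community requires reading $h_{\rm alg}$ adjacency lists, and this many suffice. The lower bound survives $\Omega(h_{\rm opt})$ bits of arbitrary advice about the graph.
- Stable algorithms find communities with between $h/2$ and $h$ vertices when $h$ is above $h_{\rm alg}$, and fail when it is below. The lower bound covers suitably normalized polynomials of degree up to $h_{\rm opt}$.
- For polynomial $d$ and $h$ in the range of Corollary 2.2, both classes reach minimum degree exactly $\lfloor k^*/2\rfloor+1$, where $k^*$ is the optimum.

These results are asymptotic. They are not meant to predict the ratio measured in [19], where $h\le18$.

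**Related Works.** Worst-case approximability of small subgraphs of large minimum degree was studied by Amini et al. [1]. On the extremal side, Janzer, Sudakov and Tomon [12] showed that average degree $d$ forces a subgraph of *average* degree $k$ on about $h_{\rm opt}$ vertices. Hunter, Janzer, Janzer and Sudakov [10] recently obtained *minimum* degree $k$ at this size for every even $k\ge4$, by a counting and sunflower argument. Our lower bounds show that their theorem has no local or stable algorithmic counterpart. Computational gaps are known for detecting or recovering *planted* communities [8, 14], whereas nothing is planted here. To our knowledge, no gap for the minimum-degree objective in random graphs was known.

Our stability argument belongs to the overlap gap method of Gamarnik and Sudan [7], which also gives a factor-two barrier for independent sets [15]. The link to low-degree polynomials is due to Gamarnik, Jagannath and Wein [6]. Following a growing union of solutions along a sequence of correlated inputs is an idea of Wein [17], and the use of a reversible chain to obtain success probability $o(1)$ is due to Huang and Sellke [9]. The new ingredients are the obstructions specific to minimum degree (Theorem 5.1 and Lemma 5.2) and the algorithms that meet them.

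Probe lower bounds for cliques appear in [4]. Our algorithms grow from seeds as in bootstrap percolation, whose critical seed size for threshold $k-1$ is of order $h_{\rm alg}$ [11].

## 2 PRELIMINARIES

Throughout, $k\ge3$ is fixed, $r=k-2$, $L=\ln n$, $p=d/n$, and $G\sim G(n,p)$. The query vertex $q$ and the bounds $1\le\ell\le h\le n$ are chosen independently of $G$. We assume

$$d\ge L^{20k}\quad\text{and}\quad h_{\rm opt}\ge L^{20}.\tag{1}$$

In particular $h_{\rm alg}/h_{\rm opt}=d^{1/r}\ge L^{20}$, $h_{\rm alg}p\le L^{-20}$, and $p\le n^{-2/k}$. Implied constants depend only on $k$, and $n$ is large. "W.h.p." means with probability $1-o(1)$.

**Problem Definition.** A *$k$-community* is a nonempty set $S$ such that $G[S]$ has minimum degree at least $k$. It is an *answer* to the query $(q,\ell,h)$ if $G[S]$ is connected, $q\in S$, and $\ell\le|S|\le h$. SCS asks for an answer with $k$ as large as possible.

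**Local algorithms.** A *probe* reads the whole adjacency list of one vertex. A local algorithm chooses its probes adaptively, and may use randomness and unlimited computation. It *exposes* $S$ if the edges it has read show that $S$ is a $k$-community. An algorithm that outputs a $k$-community can expose it with $|S|$ further probes. GreedyF and the expanding branch of SC-Heu [19] are local algorithms with at most $h$ probes.

**Stable algorithms.** Let $G^\varepsilon$ be obtained from $G$ by resampling each vertex pair independently with probability $\varepsilon$. Consider an algorithm that maps $G$ and a random seed $\omega$ to a vector $f(G,\omega)\in\mathbb R^n$, such as the indicator of a set. It is *$D$-stable* if

$$\mathbb E\,\|f(G,\omega)-f(G^\varepsilon,\omega)\|^2\le\varepsilon Dh\qquad\text{for all }\varepsilon\in[0,1].$$

It *finds* $S$ if $\|f(G,\omega)-\mathbf 1_S\|^2\le h_{\rm opt}/(9L^4)$. Thus we allow it some errors, which are corrected for free.

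In the Fourier basis of $G(n,p)$, resampling multiplies the degree-$j$ part of a function by $(1-\varepsilon)^j$. Hence, writing $f_j$ for that part of $f$,

$$\mathbb E\,\|f(G)-f(G^\varepsilon)\|^2=2\sum_j\big(1-(1-\varepsilon)^j\big)\,\mathbb E\|f_j\|^2.\tag{2}$$

If the coordinates of $f$ are polynomials of degree at most $D$ in the edge indicators and $\mathbb E\|f\|^2\le Kh$, then $f$ is therefore $2KD$-stable.

**Theorem 2.1.** *Assume (1). Each of the following holds w.h.p.*

*(a) Every $k$-community has more than $e^{-6}h_{\rm opt}$ vertices. If $h\ge h_{\rm opt}L^4$ and $\ell<h$, then the query has an answer.*

*(b) If $h\ge h_{\rm alg}L^{13}$ and $\ell=1$, then a polynomial-time local algorithm exposes an answer with at most $h_{\rm alg}L^{13}$ probes. Any given local algorithm with at most $e^{-7}h_{\rm alg}$ probes exposes no $k$-community, even with $\lfloor e^{-13}h_{\rm opt}\rfloor$ bits of advice depending on $G$.*

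*(c) If $h\ge h_{\rm alg}L^5$ and $\ell\le h-L^3$, then a polynomial-time $L^5$-stable algorithm outputs an answer. If $h\le h_{\rm alg}/L^4$ and $\ell\ge h/2$, then any given $(h_{\rm opt}/L^{10})$-stable algorithm finds no answer.*

**Corollary 2.2.** *Let $d=n^\alpha$ and $h=\lfloor n^\gamma\rfloor$, for constants $0<\alpha<1/3$ and $0<\gamma<1-\alpha$. Suppose that $y=(1-\gamma)/(1-\gamma-\alpha)$ exceeds $2$ and that $2y$ is not an integer. For any $\ell<h$, the optimal minimum degree is w.h.p. $k^*=\lfloor 2y\rfloor$. In each of the following classes, some algorithm attains $\lfloor k^*/2\rfloor+1$ w.h.p., and every algorithm exceeds this value with probability $o(1)$:*

1. *local algorithms with at most $h$ probes, for $\ell=1$;*
2. *$(n^{1-2\alpha}/L^{10})$-stable algorithms, for $\ell=\lceil h/2\rceil$.*

*Example 2.3.* For $k=3$, communities exist from size about $n/d^3$ and are found from size about $n/d^2$. For $d=n^{0.17}$ and $h=\lfloor n^{0.79}\rfloor$, we have $y=5.25$. The optimum is 10, and both classes stop at 6. □

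**Basic estimates.** For $Y$ pairs and any $z>0$, the expected number of ways to choose $j$ of them that are all edges is

$$\binom Yj p^j\le\frac{(Yp)^j}{j!}\le e^{z}\Big(\frac{Yp}{z}\Big)^j.\tag{3}$$

There is also a constant $c>0$ such that, for $j\le k$ and $x\ge2k$,

$$\Pr[\mathrm{Bin}(x,p)\ge j]\ge c\,\min\{xp,1\}^j.\tag{4}$$

Our first-moment calculations all lead to the function

$$\varphi_{b,u}(x)=\frac nb\,(bp)^x(up)^{k-2x}.$$

Its logarithm is affine in $x$, so its maximum on an interval is at an endpoint. Direct substitution gives

$$\varphi_{b,u}(0)=\frac{h_{\rm opt}}b\Big(\frac u{h_{\rm alg}}\Big)^k,\qquad \varphi_{b,u}(1)=\Big(\frac u{h_{\rm alg}}\Big)^r,\qquad \varphi_{b,u}\Big(\frac k2\Big)=\Big(\frac b{h_{\rm opt}}\Big)^{r/2}.\tag{5}$$

In particular, $n(up)^{k-1}=u\,(u/h_{\rm alg})^r$ and $n(up)^k=h_{\rm opt}(u/h_{\rm alg})^k$.

## 3 A BASELINE APPROACH

Enumerating all sets of at most $h$ vertices finds an answer whenever one exists. This section determines when that happens. The first lemma is the standard first-moment bound (compare [12, Proposition 1.1]).

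**Lemma 3.1.** *W.h.p., no set of $x$ vertices with $1\le x\le e^{-6}h_{\rm opt}$ spans $kx/2$ or more edges.*

*Proof.* We have $xp\le1$. By (3) and (5), the probability for a given $x$ is at most

$$(en/x)^x\,e^x\,(xp)^{kx/2}=\big[e^2(x/h_{\rm opt})^{r/2}\big]^x.$$

This is at most $e^{-x}$, and it tends to zero for each fixed $x$. The sum over $x$ is therefore $o(1)$. □

For existence we use two published results. A family $\mathcal H$ of subsets of a ground set is *$\kappa$-spread* if every set $F$ lies in at most a $\kappa^{-|F|}$ fraction of its members.

- There is an absolute constant $K$ with the following property. If $\mathcal H$ is $\kappa$-spread and its members have size at most $t$, then a uniformly random $K\kappa^{-1}\log t$ fraction of the ground set contains a member with probability tending to 1 as $t\to\infty$ [5, Theorem 1.6].
- For fixed $k\ge3$, the configuration model for $k$-regular graphs on a large even number of vertices yields a simple $k$-connected graph with probability bounded away from zero [18].

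**Lemma 3.2.** *Let $h$ be even, with $h_{\rm opt}L^4/2\le h\le n$. W.h.p., $G$ has a connected $k$-regular subgraph on exactly $h$ vertices that contains $q$.*

*Proof.* Let $H$ be uniform among the $k$-connected $k$-regular graphs on $h$ of the $n$ vertices that contain $q$. Put $\rho=h/n$. Let $F$ be a subgraph of some such graph, with $m\ge1$ edges, $v$ vertices and no isolated vertices.

The set $V(H)$ contains $V(F)$ with probability at most $\rho^{v-1}$. Given this, the configuration model contains $F$ with probability at most

$$\frac{k^{2m}}{(kh-1)(kh-3)\cdots(kh-2m+1)}\le\Big(\frac{2ek}h\Big)^m.$$

The inequality holds because the geometric mean of $1,3,\dots,kh-1$ is at least $kh/(2e)$. Conditioning on a simple $k$-connected outcome costs a constant factor.

If $v<h$, then at least $k$ edges of a graph containing $F$ leave $V(F)$. So $2m\le k(v-1)$ and $\rho^{v-1}\le\rho^{2m/k}$. If $v=h$, then $m\ge h/2\ge L$, so $\rho^{v-1}\le n\rho^v\le e^m\rho^{2m/k}$. In both cases, for a constant $C$,

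$$\Pr[F\subseteq H]\le\big(C\rho^{2/k}/h\big)^m=\big(Cp\,(h_{\rm opt}/h)^{r/k}\big)^m.$$

Since $r/k\ge1/3$, the family is $\kappa$-spread with $\kappa^{-1}=O(pL^{-4/3})$. Thus $K\kappa^{-1}\log(kh/2)=o(p)$, and the spread theorem applies to $G$. □

Lemma 3.1, together with Lemma 3.2 for the even member of $\{h-1,h\}$, proves Theorem 2.1(a).

## 4 A SEED-AND-CLOSE APPROACH

Both algorithms start from a fixed set of seeds and build layers, in which each vertex has $k-1$ neighbors in the layer below. One neighbor in the layer above then completes its degree. The algorithms differ in how they close the top and how they serve the seeds.

### 4.1 A Local Algorithm

Let $s_0=\lceil h_{\rm alg}L^7\rceil$, $s=\lceil s_0L^4\rceil$, $m=\lceil3L\rceil$ and $N=\lfloor n/L^2\rfloor$. Fix disjoint sets $A_0,V_1,\dots,V_{m+1}$ with $q\in A_0$, $|A_0|=s_0$ and $|V_i|=N$.

**Algorithm 1: SC-Local**

1. For $i=1,\dots,m$, probe $A_{i-1}$. Let $A_i$ consist of the $s$ lowest-numbered vertices of $V_i$ that have at least $k-1$ neighbors in $A_{i-1}$. Each vertex of $A_i$ picks $k-1$ of these neighbors uniformly at random as its *children*.
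2. Probe $A_m$. Take a vertex $z\in V_{m+1}$ with at least $k$ neighbors in $A_m$, and make $k$ of them its children.
3. Return $z$ and all its descendants.

**Theorem 4.1.** *W.h.p., SC-Local exposes a connected $k$-community containing $q$. Its size and the number of probes are $O(h_{\rm alg}L^{12})$.*

*Proof.* Note that $s_0p\le1$. By (4) and (5), the expected number of eligible vertices in each round is at least $cN(s_0p)^{k-1}=\Omega(s_0L^5)$, which is much larger than $s$. The expected number of candidates for $z$ is at least $cN(s_0p)^k$, which tends to infinity. By Chernoff's bound, Steps 1 and 2 succeed w.h.p.

The layers depend only on the number of neighbors that each vertex has in the layer below. Conditional on the layers and on Step 2, the child sets in Step 1 are therefore independent uniform $(k-1)$-subsets of the preceding layers.

Let $Z_i$ be the set of descendants of $z$ in $A_i$, so $|Z_m|=k$. For $i\ge2$, take $x=\min\{|Z_i|,\lceil s/L^2\rceil\}$ vertices of $Z_i$ and two random children of each. The expected number of coinciding pairs among these $2x$ children is at most $2x^2/s$. By Markov's inequality, $|Z_{i-1}|\ge3x/2$ except with probability $4x/s=O(L^{-2})$. Since $(3/2)^{m-1}\ge n$, a union bound gives $|Z_1|\ge s/L^2\ge s_0L^2$ w.h.p.

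Each seed is a child of each vertex of $Z_1$ with probability at least $2/s_0$, independently over $Z_1$. So w.h.p. every seed, including $q$, has at least $k$ parents in $Z_1$. Each vertex of $Z_1,\dots,Z_m$ has $k-1$ children and a parent, and $z$ has $k$ children. All these edges have a probed endpoint, and they connect the output to $z$. The size and the number of probes are at most $s_0+ms+1$. □

The set $A_0\cup\dots\cup A_m$ has average degree at least $2k-2-o(1)$. By Lemma 3.1 with $2k-2$ in place of $k$, average degree $2k-2$ requires $\Omega(h_{\rm alg})$ vertices. Thus local search is nearly optimal for these *average* degrees, and the gap comes from requiring the degree at every vertex.

### 4.2 A Stable Algorithm

Let $j$ be the least integer with $(k-1)^j\ge\log_2n$. Put $a=h_{\rm alg}L^2$ and $N=\lfloor n/L\rfloor$. Fix disjoint sets $V_0,\dots,V_{j+1}$ with $|V_0|=\lceil2a\rceil$ and $|V_i|=N$ for $i\ge1$. The vertices of $V_0$ are the seeds.

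A *closing tree* of a vertex $u$ is a homomorphic image in $G$ of the following ordered tree, in which siblings must have distinct images:

- the root is $u$ and has $k$ children in $V_{j+1}$;
- each of these has $k$ children in $V_j$;
- for $1\le i\le j$, each node placed in $V_i$ has $k-1$ children in $V_{i-1}$.

The tree has $O(L)$ nodes, and its leaves are seeds. Every other node has $k$ distinct neighbors in the image, because a node placed in $V_i$ with $1\le i\le j$ has its parent in $V_{i+1}$.

Put $A_0=V_0$. For $1\le i\le j$, let $A_i$ be the set of vertices of $V_i$ with at least $k-1$ neighbors in $A_{i-1}$. These are exactly the vertices of $V_i$ at which a subtree can be completed. The lexicographically first closing tree of $u$ can therefore be computed greedily in polynomial time.

**Algorithm 2: SC-Stable**

1. For each vertex $v$, take the lexicographically first shortest path from $v$ to $q$, provided that its length is at most $L$. The *piece* $P(v)$ consists of $v$, this path, and the first closing tree of each path vertex. Objects that do not exist are omitted.
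2. Fix an order $v_1,\dots,v_n$ with the seeds first, and let $S_I$ be the vertex set of $P(v_1)\cup\dots\cup P(v_I)$.
3. Return $S_I$ for the least $I\ge|V_0|$ with $|S_I|\ge\ell$.

**Theorem 4.2.** *If $h\ge h_{\rm alg}L^5$ and $\ell\le h-L^3$, then SC-Stable is $L^5$-stable and w.h.p. outputs an answer.*

*Proof.* Each piece has at most $w=O(L^2)$ vertices and at most $w$ edges. The stopping index is at most $\max\{|V_0|,\ell\}\le h$. The output always has size between $\ell$ and $\max\{|V_0|w,\ell+w\}\le h$.

*Correctness.* Suppose that $|A_{i-1}|\ge x\ge a$. By (4) and Chernoff's bound, with probability $1-O(n^{-2})$,

$$|A_i|\ge\tfrac c2N\min\{xp,1\}^{k-1}.$$

For $x=at$ with $t\ge1$, (5) gives $\frac c2N(xp)^{k-1}\ge at^{k-1}$. For $x=cN/2$, we have $xp\ge1$. By induction, w.h.p.

$$|A_i|\ge\min\{a\,2^{(k-1)^i},\,cN/2\}\qquad(0\le i\le j),$$

and so $|A_j|\ge cN/2$.

Since $Np\gg L$, w.h.p. every vertex of $V_{j+1}$ has at least $k$ neighbors in $A_j$, and every vertex of $G$ has at least $k$ neighbors in $V_{j+1}$. Also, $G$ has diameter at most $L$ w.h.p. [2, Chapter 10]. All paths and closing trees then exist. The output is connected and contains $q$. Each of its vertices is a non-leaf node of some closing tree, since every seed is the root of its own tree. Hence it is a $k$-community.

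*Stability.* Write $P',S'_I$ for the objects computed from $G^\varepsilon$. Suppose that no edge of $P(v)$ or $P'(v)$ was resampled. Then both pieces lie in both graphs. Paths and trees are chosen first in fixed orders, so the pieces are equal.

The set of resampled pairs is independent of $G$, and by symmetry also of $G^\varepsilon$. Hence $\Pr[P(v)\ne P'(v)]\le2\varepsilon w$. Let $Z$ count the indices $i\le h$ with $P(v_i)\ne P'(v_i)$, so that $\mathbb EZ\le2\varepsilon wh$.

Let the stopping indices be $I$ and $I'$, with $I\le I'$ by symmetry. We have $|S_I\triangle S'_I|\le2Zw$. If $I<I'$, then $Z\ge1$, $|S'_{I'}|\le\ell+w$ and $|S'_I|\ge\ell-Zw$. In either case the outputs differ in at most $4Zw$ vertices. The expected difference is at most $8\varepsilon w^2h\le\varepsilon L^5h$. □

This also gives a low-degree algorithm. Let $f$ be the indicator of the output. By (2) with $\varepsilon=1/D$, the part of $f$ above degree $D$ has expected squared norm at most $hL^5/D$. By Markov's inequality, truncating at $D=\lceil hL^{10}/h_{\rm opt}\rceil$ gives a polynomial that finds an answer w.h.p. Near the threshold, this degree is $d^{1/r}L^{O(1)}$.

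## 5 LIMITS OF HEURISTIC APPROACHES

The lower bounds in this section hold even if the community need not be connected or contain $q$.

### 5.1 Local Algorithms

To expose a community, an algorithm must pass through a moment at which about $h_{\rm opt}$ of its members remain unprobed, or stop with at least that many unprobed. We show that such a remainder can get its degree neither from itself nor from the probed vertices.

**Theorem 5.1.** *Fix a family of at most $\exp(e^{-13}h_{\rm opt})$ deterministic local algorithms, each making at most $Q=\lfloor e^{-7}h_{\rm alg}\rfloor$ probes. With probability $1-o(1)$, uniformly over such families, none of them exposes a $k$-community.*

*Proof.* Choose an even integer $b$ between $e^{-13}h_{\rm opt}$ and $e^{-12}h_{\rm opt}$, and consider one algorithm. For a set $B$ of $b$ vertices, let $X_B$ be the set of vertices probed before the first probe in $B$. If $B$ is never probed, $X_B$ consists of all probed vertices. Call $B$ a *remainder* if each of its vertices has at least $k$ neighbors in $X_B\cup B$.

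Fix $B$. Until a vertex of $B$ is probed, no pair inside $B$ is read, and each new probe reads $b$ previously unread pairs incident with $B$. We may draw these pairs from the successive rows of a $Q\times b$ array of independent Bernoulli($p$) variables. Hence $e(B,X_B)$ is at most a $\mathrm{Bin}(Qb,p)$ variable that is independent of $G[B]$.

A remainder satisfies $2e(B)+e(B,X_B)\ge kb$. So for some integer $0\le a\le kb/2$, we have $e(B)\ge a$ and $e(B,X_B)\ge kb-2a$. By (3), the expected number of remainders is at most

$$\sum_a\Big(\frac{en}b\Big)^b\cdot e^b(bp)^a\cdot e^b(Qp)^{kb-2a}=\sum_a\big[e^3\varphi_{b,Q}(a/b)\big]^b.$$

By (5), $\varphi_{b,Q}(0)\le e^{13-7k}\le e^{-6}$ and $\varphi_{b,Q}(k/2)\le e^{-6}$. The sum is at most $kb\,e^{-3b}\le e^{-2b}$. The family has at most $e^b$ members, so w.h.p. none of them has a remainder.

By Lemma 3.1, w.h.p. every $k$-community has more than $b$ vertices. Suppose that one of them, $S$, is exposed. If at least $b$ vertices of $S$ are never probed, then any $b$ of them form a remainder, since their exposed edges all lead to probed vertices. Otherwise, at some moment exactly $b$ vertices of $S$ are unprobed, and these form a remainder. Both cases are impossible. □

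Conditioning on the random bits covers randomized algorithms, and taking one algorithm for each advice string covers advice. In particular, GreedyF and the expanding branch of SC-Heu fail w.h.p. when $h\le e^{-7}h_{\rm alg}$.

### 5.2 Communities Cannot Move in Small Steps

An *$(h,b)$-ladder* is a sequence of disjoint sets $B_0,\dots,B_m$ with $|B_0|\le h$ such that, for every $i\ge1$,

- $|B_i|\le b$, and
- every vertex of $B_i$ has at least $k$ neighbors in $B_0\cup\dots\cup B_i$.

Its *order* is $\sum_i|B_i|$. Any sequence of $k$-communities of size at most $h$, in which each step adds at most $b$ vertices, produces a ladder: let $B_i$ be the set of vertices first seen at step $i$.

The next lemma holds for any $1\le d\le n$, with $h_{\rm opt}$ and $h_{\rm alg}$ defined from that $d$.

**Lemma 5.2 (Ladder Lemma).** *Suppose that $1\le b\le h$ and $u\ge khL$, and that $b/h_{\rm opt}$ and $u/h_{\rm alg}$ are at most a sufficiently small constant $\delta=\delta(k)$. With probability at least $1-e^{-u}$,*

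*(i) no set of $u$ vertices spans $(k-1)(u-h)$ or more edges, and*

*(ii) there is no $(h,b)$-ladder of order $u$.*

*Proof.* We have $1/n\le up\le1$ and $n^{kh}\le e^u$. By (3) and (5), statement (i) fails with probability at most

$$\Big(\frac{en}u\Big)^ue^u(up)^{(k-1)(u-h)}\le\big[e^2(u/h_{\rm alg})^r\big]^un^{kh}\le(e^3\delta)^u.$$

Now consider a ladder of order $u$. Put $u'=u-|B_0|$, so that $u'\ge u/2\ge b$. Merging consecutive sets among $B_1,\dots,B_m$ preserves the neighbor condition. We may therefore assume that each has size at most $2b$ and that all but the last have size at least $b$. Then $m\le2u'/b$.

Let each vertex outside $B_0$ mark $k$ edges leading to its own set or to earlier ones. Let $a$ be the number of edges marked twice. Each of them lies inside a single $B_i$ with $i\ge1$. Another $ku'-2a$ edges are marked once. If $a\le u'$, the ladder spans at least $ku'-a\ge(k-1)(u-h)$ edges, and (i) fails. It remains to handle $u'<a\le ku'/2$.

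Fix $|B_0|$ and $a$. There are at most $n^h\le e^u$ choices for $B_0$. The number of choices for $B_1,\dots,B_m$ is at most

$$\binom n{u'}\Big(\frac{2u'}b\Big)^{u'}\le\Big(\frac{2en}b\Big)^{u'}.$$

The doubly marked edges are chosen from at most $bu'$ pairs, and the other marked edges from at most $u^2$ pairs. The two edge sets are disjoint. Applying (3) with $z=u'$ and with $z=u$, the expected number of such configurations is at most

$$e^{O(u)}\Big(\frac nb\Big)^{u'}(bp)^a(up)^{ku'-2a}=e^{O(u)}\,\varphi_{b,u}(a/u')^{u'}.$$

Here $1<a/u'\le k/2$, so (5) gives $\varphi_{b,u}(a/u')\le\delta^{1/2}$. Summing over $|B_0|$ and $a$ gives $e^{O(u)}\delta^{u/4}$. For small $\delta$, the two failure probabilities total at most $e^{-u}$. □

### 5.3 Stable Algorithms

We run the algorithm while the graph slowly changes. Its output must keep moving, because old edges disappear. It can move only in small steps, because it is stable. Together these facts produce a ladder.

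**Theorem 5.3.** *Let $e^{-6}h_{\rm opt}\le h\le h_{\rm alg}/L^4$, and let $f$ be $(h_{\rm opt}/L^{10})$-stable. The probability that $f$ finds a $k$-community of size between $h/2$ and $h$ is at most $L^{-2}$.*

*Proof.* Suppose that the probability exceeds $L^{-2}$. Set

$$b=\frac{h_{\rm opt}}{L^4},\quad\varepsilon=\frac{L^2}{18h},\quad\tau=\Big\lceil\frac4\varepsilon\Big\rceil,\quad u_0=\lceil khL\rceil,\quad M=2\Big\lceil\frac{4u_0}h\Big\rceil,\quad T=M\tau.$$

Then $1\le b\le h$, $M=O(L)$, $T=O(h/L)$ and $T\varepsilon\le5M$. Also, $T$ is even.

*Step 1: a long successful run.* For a fixed seed $\omega$, call a graph *good* if $f$ finds such a community in it. Call two graphs *close* if their outputs are at squared distance at most $b/9$. Let $\pi(\omega)$ be the probability that $G$ is good, and let $\iota(\omega)$ be the probability that $G$ and $G^\varepsilon$ are not close.

By stability and Markov's inequality,

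$$\mathbb E\,\iota\le\frac{9\varepsilon h\,h_{\rm opt}}{bL^{10}}=\frac{L^{-4}}2.$$

By Jensen's inequality, $\mathbb E\,\pi^2\ge L^{-4}$. Fix $\omega$ with $\pi^2-\iota\ge L^{-4}/2$.

On functions of $G$, define the operator

$$(\mathcal Kg)(G)=\mathbb E\big[\mathbf 1\{G,G^\varepsilon\text{ are good and close}\}\,g(G^\varepsilon)\mid G\big].$$

It is self-adjoint in $L^2(G(n,p))$, because $(G,G^\varepsilon)$ is exchangeable. The resampling operator fixes constants and has nonnegative eigenvalues, so both graphs are good with probability at least $\pi^2$. Hence $\langle1,\mathcal K1\rangle\ge\pi^2-\iota\ge L^{-4}/2$.

Let $G_0=G$, and obtain $G_{t+1}$ from $G_t$ by a fresh $\varepsilon$-resampling. Let $\mathcal E$ be the event that $G_0,\dots,G_T$ are all good and all consecutive pairs are close. Since $T$ is even, Jensen's inequality for the spectral measure of $\mathcal K$ gives

$$\Pr[\mathcal E]=\langle1,\mathcal K^T1\rangle\ge\langle1,\mathcal K1\rangle^T\ge(L^{-4}/2)^T=e^{-o(h)}.\tag{6}$$

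Whenever $G_t$ is good, let $S_t$ be the lexicographically first community witnessing this. On $\mathcal E$, the triangle inequality gives $|S_t\triangle S_{t+1}|\le b$.

*Step 2: the union graph has no long ladder.* Let $G^*=G_0\cup\dots\cup G_T$. Its edges are independent, and each has probability at most $p(1+T\varepsilon)\le6Mp$. So $G^*$ can be coupled as a subgraph of $G(n,6Mp)$.

Replacing $d$ by $6Md$ divides $h_{\rm alg}$ by $O(L^2)$ and $h_{\rm opt}$ by $O(L^3)$. We have $2u_0=O(h_{\rm alg}/L^3)$ and $b=h_{\rm opt}/L^4$, so Lemma 5.2 applies to this denser graph. Except with probability $2e^{-u_0}$, both of its conclusions hold in $G^*$ for every $u\in[u_0,2u_0]$.

*Step 3: the edges turn over.* Call the times $i\tau$, for $0\le i<M$, *checkpoints*. If $G_{i\tau}$ is good, let $E_i$ be the first $\lceil kh/4\rceil$ edges of $G_{i\tau}[S_{i\tau}]$.

Condition on the history up to time $i\tau$. A pair in $E_i$ can be an edge at a later checkpoint only if it escapes resampling for the next $\tau$ steps, or some later resampling makes it an edge. This has probability at most

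$$(1-\varepsilon)^\tau+T\varepsilon p\le e^{-4}+5Mp\le1/10,$$

independently for different pairs. By Hoeffding's inequality, except with probability $e^{-h/5}$, at least half of $E_i$ is absent at all later checkpoints. These halves are disjoint for different $i$.

Put $U_t=S_0\cup\dots\cup S_t$. On $\mathcal E$, outside an event of probability $Me^{-h/5}$, the set $U_T$ therefore spans at least $Mkh/8\ge ku_0$ edges of $G^*$.

*Step 4: the contradiction.* We have $Me^{-h/5}+2e^{-u_0}=e^{-\Omega(h)}$. By (6), there is an outcome in $\mathcal E$ for which the conclusions of Steps 2 and 3 hold.

If $|U_T|<u_0$, enlarge $U_T$ to exactly $u_0$ vertices. It spans at least $ku_0$ edges, contrary to Lemma 5.2(i).

Otherwise, take the first $t$ with $|U_t|\ge u_0$. The sets $B_0=S_0$ and $B_i=S_i\setminus U_{i-1}$, for $1\le i\le t$, form an $(h,b)$-ladder in $G^*$. Its order lies in $[u_0,u_0+b]\subseteq[u_0,2u_0]$, contrary to Lemma 5.2(ii). □

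By (2), Theorem 5.3 excludes all polynomials of degree at most $h_{\rm opt}/L^{11}$ with $\mathbb E\|f\|^2=O(h)$. At the lower end of the gap, where $h=h_{\rm opt}L^{O(1)}$, this degree is within a polylogarithmic factor of the exponent $hL$ of exhaustive search.

### 5.4 Putting the Bounds Together

*Proof of Theorem 2.1.* Part (a) was proved in Section 3. Part (b) follows from Theorems 4.1 and 5.1. Part (c) follows from Theorems 4.2 and 5.3, with Lemma 3.1 covering $h<e^{-6}h_{\rm opt}$. □

*Proof of Corollary 2.2.* Since $\alpha<1/3$, assumption (1) holds for every fixed $k\ge3$. Comparing exponents, $h>h_{\rm opt}$ exactly when $k<2y$, and $h>h_{\rm alg}$ exactly when $k-1<y$. As $2y$ is not an integer, each comparison holds or fails by a positive power of $n$.

Theorem 2.1(a) gives $k^*=\lfloor2y\rfloor$. The algorithms in parts (b) and (c) apply with $k=\lfloor y\rfloor+1=\lfloor k^*/2\rfloor+1\ge3$.

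For $k=\lfloor y\rfloor+2\ge4$, we have $h_{\rm opt}\ge n^{1-2\alpha}$, and $h_{\rm alg}$ exceeds $h$ by a power of $n$. Both lower bounds then apply. In the local case, we add at most $h$ probes to expose the output. □

## 6 CONCLUSION

For fixed $k$ and random graphs satisfying (1), we determined up to polylogarithmic factors the size at which communities of minimum degree $k$ exist, and the larger size at which local and stable algorithms find them. In the range of Corollary 2.2, both classes lose an asymptotic factor of two in the minimum degree.

We have not proved a lower bound against all polynomial-time algorithms. Stability barriers can be bypassed in some problems, such as shortest paths [13], and it is open whether that happens here. It is also open to determine the thresholds up to constant factors, and for constant average degree.
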